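# Budgeted Maximum Coverage and the Set Cover Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** In general, budgeted maximum coverage cannot be approximated better than $1-1/e$ unless P = NP. We determine when restrictions on the covering sets allow the standard linear program to do better. Let $\gamma$ be the largest integrality gap of the *set cover* LP over all subsystems of the input, under the given costs. We give a deterministic polynomial time algorithm with performance $1-1/e+e^{-O(\gamma)}$. Conversely, if $\gamma$ is large, then some subsystem carries an instance whose optimum is at most $1-1/e+O(\log\log\gamma/\log\gamma)$ times its LP value. Hence, on a class closed under deleting sets and elements, the coverage LP can be rounded with a constant advantage over $1-1/e$ exactly when the set cover gap is bounded. This equivalence concerns instances in which no single set carries a significant part of the LP value; the algorithm needs no such restriction. We also classify, assuming P ≠ NP, the minor-closed classes of host graphs on which coverage by (not necessarily induced) paths can be approximated better than $1-1/e$.

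**Keywords:** budgeted maximum coverage, set cover, integrality gap, approximation algorithm

## 1 Introduction, Preliminaries, and Related Work

A *system* consists of a finite ground set $X$, a finite indexed family $F$ of subsets of $X$, and costs $c_u>0$ for $u\in F$. An instance of *budgeted maximum coverage* adds weights $w_a\ge0$ for $a\in X$ and a budget $B$. A selection $T\subseteq F$ is feasible if $c(T)\le B$. We seek a feasible selection maximizing the weight $\operatorname{cov}(T)$ of its union, and denote the maximum by OPT.

Khuller et al. [KMN99] achieve performance $1-1/e$. Feige [Fei98] shows that any larger constant is NP-hard to achieve, even for unit costs. Krumke et al. [KM⁺02] ask what is gained when the sets are connected subgraphs of a host graph, and treat paths, cycles, stars, and trees with bounded frequency.

Several unrelated restrictions are now known to permit a better ratio. These include bounded frequency [AS04] and, for unit costs, planarity conditions that support local search [CDRS18]. The closest earlier result is due to Bhore, Chan and Manurangsi [BCM26]. They beat $1-1/e$ whenever weighted set *packing* has an LP-relative constant factor approximation on all subsystems, which includes systems of linear 2-shallow cell complexity. They observe that their geometric examples are essentially those for which set *cover* has a constant factor approximation, and find it surprising that their reduction leads to packing instead. We show that set cover gives the exact criterion.

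**Definition 1 (Hereditary gap)**
*A* subsystem *is obtained by deleting elements and sets, while the remaining sets keep their costs. For a subsystem with nonempty ground set covered by its sets, let $\tau$ be the minimum cost of a cover and $\tau^*$ the minimum cost of a fractional cover. The* hereditary gap *$\gamma\ge1$ of a system is the maximum of $\tau/\tau^*$ over these subsystems.*

We write $F_a$ for the family of sets containing $a$. For any vector, an expression such as $w(u)$ or $x(F_a)$ denotes the sum of the corresponding entries. Put $w_{\max}:=\max_{u\in F}w(u)$ and
$$\mathrm{LP}:=\max\Big\{\sum_{a\in X}w_a\min\{1,x(F_a)\}\;:\;x\in[0,1]^F,\ c\cdot x\le B\Big\}.$$
Even for disjoint sets, the budget constraint can make OPT fall short of LP by almost $w_{\max}$. Comparisons with LP therefore assume that $w_{\max}/\mathrm{LP}$ is small.

Section 2 gives an algorithm with performance $1-1/e+e^{-O(\gamma)}$ on all instances (Theorem 7). It does not need to know $\gamma$ and uses no set cover subroutine. Relative to LP, the exponential dependence on $\gamma$ is necessary (Theorem 8). Section 3 proves the converse (Theorem 11) and the resulting characterization (Corollary 12). The converse is a statement about the LP and not a hardness result. Since the costs are part of the system, both directions apply to unit costs and to general costs. Section 4 returns to graphs.

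Several ideas are borrowed. Lemma 3 combines the union bound over small subsets of a sample used by Hoshen and Samotij [HS26] with the telescoping over cost classes in Pálvölgyi's note [Pál26]. Lemma 10 is essentially an observation from that note. Neither paper treats maximum coverage. In Lemma 9, ordering by degree and counting on prefixes follows Saxton and Thomason [ST15], and the use of conditioning is related to correlation rounding [BRS11].

We need one standard tool. For $\chi\in[0,1]^F$ let $\Phi(\chi):=\sum_a w_a\big(1-\prod_{u\in F_a}(1-\chi_u)\big)$. The function $t\mapsto\Phi(t\chi)$ is concave on $[0,1]$. Moreover, $\Phi(\chi)$ lies between $1-1/e$ times the LP objective at $\chi$ and that objective itself.

**Lemma 2 (Pipage rounding [AS04, DKW10])**
*Given $\chi\in[0,1]^F$ with $c\cdot\chi\le B$, a feasible selection of weight at least $\Phi(\chi)-w_{\max}$ can be found in deterministic polynomial time.* □

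## 2 Maximum Coverage on Systems with Small Gap

Our algorithm spends half of the budget on independent rounding. It then shifts the other half slightly towards sets whose remaining weight is large for their cost. This gains something unless the remaining weights are almost proportional to the costs. In that case they would stay almost proportional after a much denser random selection. We first show that a small gap rules this out.

### 2.1 Elements Missed by a Random Selection

**Lemma 3**
*Consider a system of hereditary gap $\gamma$. Let $U$ contain each $u\in F$ independently with probability $p_u$. Let $y\in\mathbb R_{\ge0}^X$ be a function of $U$ that vanishes on all elements covered by $U$. Then, for all $h,K\ge1$,*
$$\mathbb E\sum_u p_u\min\{y(u),c_u\}\;\le\;2h\,\mathbb E\,y(X)+8\Big(\frac{\gamma\ln K}{h}+\frac1K\Big)\sum_u p_uc_u .$$

*Proof.* Giving each set of $U$ the value $1/h$ fractionally covers the elements with $|F_a\cap U|\ge h$. Hence these elements have a cover $T\subseteq U$ with $c(T)\le\gamma c(U)/h$.

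Put $b_i:=2^{1-i}\max_uc_u$ and partition $F$ into the cost classes $\mathcal C_i:=\{u: b_i/2<c_u\le b_i\}$, $i=1,\dots,m$. Subscripts $\le i$ and $>i$ denote restriction to the corresponding classes. For $z\in\mathbb R_{\ge0}^X$ write $\bar z(u):=\min\{z(u),c_u\}$ and
$$f_i(z):=\sum_{u\in U_{\le i}}\bar z(u)+\frac12\sum_{u\in F_{>i}}p_u\bar z(u)-h\,z(X).$$
Let $V_i$ be the maximum of $f_i$ over all $z\ge0$ vanishing on the elements covered by $T_{\le i}\cup U_{>i}$. Then $V_0\ge f_0(y)$. Every element missed by $T$ lies in fewer than $h$ sets of $U$, so $V_m\le0$.

Fix $i\ge1$. For $A\subseteq F_{\le i}$, let $z^A$ maximize $f_{i-1}$ among the nonnegative vectors vanishing on the elements covered by $A\cup U_{>i}$. We can choose $z^A$ as a function of $A$ and $U\setminus\mathcal C_i$ alone. Define
$$D(A):=\frac1{b_i}\sum_{u\in\mathcal C_i\setminus A}\Big(\frac{p_u}2-\mathbf 1[u\in U]\Big)\bar z^A(u).$$
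Since $\bar z^A(u)=0$ for $u\in A$, we have $f_{i-1}(z^A)-f_i(z^A)=b_iD(A)$. For $A=T_{\le i}$ we have $f_i(z^A)\le V_i$. We also have $f_{i-1}(z^A)\ge V_{i-1}$, because $A\cup U_{>i}\subseteq T_{\le i-1}\cup U_{>i-1}$. Thus
$$V_{i-1}-V_i\le b_iD(T_{\le i}).\tag{1}$$

For $s\in[0,1]$, the inequality $1-e^{-s}\ge s/2$ gives $\mathbb E\exp\big(s(p_u/2-\mathbf 1[u\in U])\big)\le1$. Fix $A$ and condition on $U$ outside $\mathcal C_i\setminus A$. This determines both $z^A$ and the event $A\subseteq U$, and the conditional expectation of $e^{D(A)}$ is at most 1. Consequently,
$$\mathbb E\sum_{A\subseteq U_{\le i}}K^{-|A|}e^{D(A)}\le\prod_{u\in F_{\le i}}\Big(1+\frac{p_u}K\Big)\le e^{p(F_{\le i})/K}.$$
Keeping only the term $A=T_{\le i}$ and applying Jensen's inequality, we obtain
$$\mathbb E\,D(T_{\le i})\le\ln K\cdot\mathbb E|T_{\le i}|+p(F_{\le i})/K .$$
Now sum (1) over $i$. For $u\in\mathcal C_j$ we have $\sum_{i\ge j}b_i\le4c_u$. Hence
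$$\mathbb Ef_0(y)\le4\ln K\cdot\mathbb E\,c(T)+\frac4K\sum_up_uc_u,$$
and the bound on $c(T)$ gives the claim. □

### 2.2 Rounding in Two Phases

Scale the weights so that $\mathrm{LP}=1$, put $\nu:=w_{\max}^{1/3}$, and assume $\nu\le1/4$. Take an optimal LP solution $x$ and reset $x_u$ to zero whenever $c_u>\nu^2B$. The affected entries sum to at most $\nu^{-2}$, so the objective drops by at most $\nu$.

Put $\lambda_a:=x(F_a)$, and call $a$ *critical* if $1/2\le\lambda_a\le2$. Let $X_0$ be the set of critical elements, and define
$$\psi:=\sum_{a\notin X_0}w_a\min\{1,\lambda_a\},\qquad d_u:=w(u\cap X_0).$$
Note that $\sum_ux_ud_u=\sum_{a\in X_0}w_a\lambda_a\le2$.

**The First Phase** Let $R$ contain each $u$ independently with probability $1-e^{-x_u/2}$, and let $I_a$ indicate that $R$ misses $a$. We measure the remaining value of the sets by
$$M_u:=\sum_{a\in u\cap X_0}w_ae^{-\lambda_a/2}I_a,\qquad Y:=\sum_ux_uM_u,\qquad N:=\mathbb EY=\sum_{a\in X_0}w_a\lambda_ae^{-\lambda_a}.$$
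We have $0\le M_u\le d_u$. Also $Y\le1$, since $\lambda e^{-\lambda/2}\le\min\{1,\lambda\}$. With $t_{ab}:=x(F_a\cap F_b)$,
$$\operatorname{Cov}(I_a,I_b)=e^{-(\lambda_a+\lambda_b)/2}\big(e^{t_{ab}/2}-1\big).\tag{2}$$

**The Second Phase** Rescale the costs to $n_u:=Nc_u/(c\cdot x)$, so that $\sum_ux_un_u=N$. Define
$$g_u:=\frac{M_u-n_u}{d_u+n_u}\in[-1,1],\qquad Q:=\sum_ux_u\frac{(M_u-n_u)^2}{d_u+n_u},\qquad q:=\mathbb EQ,$$
where $0/0:=0$. Then $Q\le Y+N\le2$. With $\bar g:=\sum_uc_ux_ug_u/(c\cdot x)$ and $\varepsilon:=q/32\le1/16$, the second phase uses the vector
$$z_u:=\frac{x_u}2\big(1+\varepsilon(g_u-\bar g)\big).$$
It is nonnegative and satisfies $c\cdot z=c\cdot x/2$.

**Lemma 4**
*A feasible selection of weight at least $1-1/e+\psi/12+q^2/128-4\nu$ can be computed in deterministic polynomial time.*

*Proof.* Let $\chi_u:=1$ for $u\in R$ and $\chi_u:=1-e^{-z_u}$ otherwise. Then $\Phi(\chi)=\sum_aw_a(1-I_ae^{-z(F_a)})$. The number $s_a:=z(F_a)-\lambda_a/2$ satisfies $|s_a|\le\varepsilon\lambda_a\le\lambda_a/16$. By Taylor's theorem,
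$$e^{-z(F_a)}-e^{-\lambda_a/2}(1-s_a)\le\tfrac12\varepsilon^2\lambda_a^2e^{-7\lambda_a/16}\le2\varepsilon^2\min\{1,\lambda_a\}.$$

Consider the linear term $\sum_aw_aI_ae^{-\lambda_a/2}s_a$. The noncritical elements contribute at least $-\psi/16$. Since $\sum_ux_u(g_u-\bar g)n_u=0$, the critical elements contribute
$$\frac\varepsilon2\sum_ux_u(g_u-\bar g)(M_u-n_u)=\frac\varepsilon2\big(Q-\bar g\,(Y-N)\big).$$
With $G:=\sum_aw_a(1-I_ae^{-\lambda_a/2})$ it follows that
$$\Phi(\chi)\ge G+\varepsilon Q/2-2\varepsilon^2-\psi/16-|Y-N|.$$

Next we restore the budget. Put $J:=|c(R)-\mathbb Ec(R)|/B$. As $\mathbb Ec(R)\le B/2$, the vector $\chi':=\chi/(1+J)$ costs at most $B$. Concavity and $\Phi(\chi')\le\mathrm{LP}=1$ give $\Phi(\chi)\le\Phi(\chi')+J$. Apply Lemma 2 to $\chi'$, and use $w_{\max}\le\nu$ and $|t|\le t^2/(2\nu)+\nu/2$. The resulting selection has weight at least
$$\Psi(R):=G+\frac{\varepsilon Q}2-2\varepsilon^2-\frac\psi{16}-\frac{(Y-N)^2+J^2}{2\nu}-2\nu .$$

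We estimate $\mathbb E\Psi$. First, $\mathbb EJ^2\le\sum_ux_uc_u^2/B^2\le\nu^2$. Second, (2) together with $\lambda e^{-\lambda}\le1/e$ and $e^{t/2}-1\le t$ for $0\le t\le2$ yields
$$\operatorname{Var}Y\le e^{-2}\sum_{a,b\in X_0}w_aw_bt_{ab}=e^{-2}\sum_ux_ud_u^2\le w_{\max}\le\nu^2 .$$
Third, $1-e^{-\lambda}\ge(1-1/e)\min\{1,\lambda\}$, and the factor improves by at least $0.15$ for $\lambda\notin[1/2,2]$. Hence $\mathbb EG\ge(1-1/e)(1-\nu)+0.15\psi$. Finally, $\varepsilon q/2-2\varepsilon^2\ge q^2/128$. Thus $\mathbb E\Psi$ is at least the claimed value.

The function $\Psi$ is a polynomial of degree two in the variables $I_a$ and $\mathbf 1[u\in R]$. Its expectation remains computable in polynomial time after any of the choices defining $R$ have been fixed. The method of conditional expectations therefore finds $R$ with $\Psi(R)\ge\mathbb E\Psi$. □

The gap enters only through the following estimate.

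**Lemma 5**
*If $\psi\le1/4$, then $q\ge e^{-4L}/12288$, where $L:=2048\gamma$.*

*Proof.* On $[1/2,2]$ we have $\lambda e^{-\lambda}\ge\min\{1,\lambda\}/4$. Hence $N\ge(1-\nu-\psi)/4\ge1/8$. In particular, the costs $n_u$ are a positive multiple of the costs $c_u$ and have the same hereditary gap.

Let $U$ contain each $u$ independently with probability $p_u:=1-e^{-Lx_u}$. Put $y_a:=w_ae^{(L-1)\lambda_a}$ if $a$ is critical and missed by $U$, and $y_a:=0$ otherwise. Then $\mathbb Ey(u)=\mathbb EM_u$ and $\mathbb Ey(X)\le2N$. As in (2),
$$\operatorname{Var}y(u)=\sum_{a,b\in u\cap X_0}w_aw_be^{-\lambda_a-\lambda_b}\big(e^{Lt_{ab}}-1\big),$$
and $\operatorname{Var}M_u$ is the same expression with $1/2$ in place of $L$. For $0\le t\le2$ we have $e^{Lt}-1\le Lte^{2L}\le e^{4L}(e^{t/2}-1)$. Therefore $\mathbb E(y(u)-n_u)^2\le e^{4L}\,\mathbb E(M_u-n_u)^2$. Since $\sum_ux_u(d_u+n_u)\le3$, the Cauchy–Schwarz inequality gives
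$$\Delta:=\sum_ux_u\,\mathbb E|y(u)-n_u|\le\sqrt{3e^{4L}q}.\tag{3}$$

If $u\in U$, then $y(u)=0$. Hence $\sum_ux_up_un_u\le\Delta$. Using $Lx_u(1-p_u)\le p_u\le Lx_u$, we get
$$\mathbb E\sum_up_u\min\{y(u),n_u\}\ge\sum_up_un_u-L\Delta\ge L(N-2\Delta).$$
Apply Lemma 3 with costs $n_u$, $K=32$ and $h=128\gamma$. It bounds the left side by $4hN+LN/2=3LN/4$. Thus $\Delta\ge N/8\ge1/64$, and (3) completes the proof. □

**Theorem 6 (Rounding the LP)**
*There are an absolute constant $C$ and a deterministic polynomial time algorithm with the following property. If the input has hereditary gap at most $\gamma$ and $w_{\max}\le\delta\,\mathrm{LP}$, where $\delta:=e^{-C\gamma}$, then the algorithm returns a feasible selection of weight at least $(1-1/e+\delta)\mathrm{LP}$.*

*Proof.* By Lemma 5, $\psi/12+q^2/128\ge e^{-C_1\gamma}$ for an absolute constant $C_1>0$. Choose $C$ so that $2\delta+4\delta^{1/3}\le e^{-C_1\gamma}$ for all $\gamma\ge1$. Then $\nu\le1/4$, and Lemma 4 gives weight at least $(1-1/e+2\delta)\mathrm{LP}$. The hereditary gap never exceeds $|F|$, so evaluating exponentials and roots to polynomially many bits loses less than $\delta\,\mathrm{LP}$. □

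### 2.3 Sets of Large Weight

We remove the restriction on $w_{\max}$ by partial enumeration, as in [KMN99]. Three sets suffice for every $\gamma$.

**Theorem 7 (Approximating budgeted maximum coverage)**
*There is a deterministic algorithm with performance $1-1/e+e^{-O(\gamma)}$ on every instance, where $\gamma$ is the hereditary gap of the underlying system. Its running time is bounded by a polynomial that does not depend on $\gamma$.*

*Proof.* Try every feasible selection of at most three sets, and let $W$ be its weight. Form a residual instance by deleting the covered elements, deleting all sets of remaining weight above $W/3$, and reducing the budget by the cost of the selection. Round an optimal residual LP solution by Lemma 2. Also run the algorithm of Section 2.2 if $\nu\le1/4$. Return the best combined selection.

An optimum with at most three sets is found directly. Otherwise, order an optimal selection greedily by marginal weight and consider the trial with its first three sets. Each later set has remaining weight at most $W/3$, so the residual LP value satisfies $\mathrm{LP}'\ge\mathrm{OPT}-W$. Let $\delta$ be as in Theorem 6.

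If $W\ge\delta\,\mathrm{OPT}$, Lemma 2 yields total weight at least
$$W+(1-1/e)(\mathrm{OPT}-W)-W/3\ge(1-1/e+\delta/30)\,\mathrm{OPT}.$$
Otherwise every residual set has weight at most $\delta\,\mathrm{OPT}/3\le\delta\,\mathrm{LP}'$. The residual system has hereditary gap at most $\gamma$, so Theorem 6 yields total weight at least $W+(1-1/e+\delta)(\mathrm{OPT}-W)$. □

### 2.4 Dependence on the Gap

A standard random construction shows that Theorem 6 is optimal up to the value of $C$.

**Theorem 8 (Exponential dependence is necessary)**
*For every sufficiently large $\gamma$ there are unit cost instances of hereditary gap at most $\gamma$, with $w_{\max}/\mathrm{LP}$ arbitrarily small, such that $\mathrm{OPT}\le(1-1/e+e^{-\Omega(\gamma)})\mathrm{LP}$.*

*Proof.* Fix $s\ge4$ and a large multiple $n$ of $s$. Take $n$ sets and $s^2n$ elements of weight one. Put each element independently into a uniformly random subfamily of $s$ sets, and let $B:=n/s$.

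A fixed selection of $B$ sets covers an element with probability $1-1/e+O(1/s)$. By Hoeffding's inequality, the covered fraction exceeds its mean by $1/s$ with probability at most $e^{-2n}$. So with high probability this happens for none of the at most $2^n$ selections.

Delete every element lying in a set of size above $s^5+1$. Each set containing a given element has at most $s^3$ other elements in expectation, so the element is deleted with probability at most $1/s$. With probability at least $1/2$, at most a fraction $2/s$ is deleted. The vector $x\equiv1/s$ fully covers the remaining elements. Hence some outcome has $\mathrm{OPT}\le(1-1/e+O(1/s))\mathrm{LP}$, and $w_{\max}/\mathrm{LP}\to0$ as $n\to\infty$.

Systems with sets of size at most $k$ have gap at most $1+\ln k$ [Chv79]. Choose the largest $s$ with $1+\ln(s^5+1)\le\gamma$. □

## 3 Maximum Coverage on Systems with Large Gap

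We now prove the converse. We first show that if sets overlap little, no selection made inside a sparse random sample does much better than independent rounding. We then use a large gap to construct weights under which the sets overlap little.

### 3.1 Selections Inside a Random Sample

A random selection $T$ is *$p$-spread* if $\Pr[A\subseteq T]\le p^{|A|}$ for all $A\subseteq F$. If a sample contains each set independently with probability $p$, then any selection made inside it is $p$-spread.

**Lemma 9**
*Let $w(X)\le1$ and let $T$ be $p$-spread. Put*
$$m:=\mathbb E\sum_{u\in T}w(u),\qquad D:=\sum_{u\in F}w(u),\qquad \omega:=\sum_{u\in F}\Big(\sum_{v\ne u}w(u\cap v)^2\Big)^{1/2}.$$
*If $L\ge1$ and $ep<\xi\le1/2$, then*
$$\mathbb E\operatorname{cov}(T)\le1-e^{-(1+\xi)m}+\omega+\frac{m\ln L+pD/L}{\ln(\xi/(ep))}.$$

*Proof.* Number the sets $1,\dots,n$ by nonincreasing weight, and let $t_v:=\mathbf 1[v\in T]$. Write $\mathbb E_v$ for expectation conditioned on $t_1,\dots,t_v$. Define
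$$q_v:=\mathbb E_{v-1}t_v,\qquad\Delta_{vu}:=\mathbb E_vt_u-\mathbb E_{v-1}t_u,\qquad\kappa:=1+\xi .$$
For a fixed element $a$, put
$$\rho_v:=\sum_{u\in F_a,\,u>v}\mathbb E_vt_u,\qquad H_v:=e^{-\kappa\rho_v}\prod_{u\in F_a,\,u\le v}(1-t_u).$$
Then $H_0=\exp(-\kappa\,\mathbb E|T\cap F_a|)$, and $H_n$ indicates that $T$ misses $a$.

If $v\notin F_a$, then $\mathbb E_{v-1}\rho_v=\rho_{v-1}$, and Jensen's inequality gives $\mathbb EH_v\ge\mathbb EH_{v-1}$.

If $v\in F_a$, then $\rho_v$ differs from $\rho_{v-1}-q_v\ge0$ by $\sum_{u\in F_a,u>v}\Delta_{vu}$. The function $e^{-\kappa\rho}$ is $\kappa$-Lipschitz for $\rho\ge0$. Moreover, $1-q\ge e^{-\kappa q}-q\,\mathbf 1[q>\xi]$ for $q\in[0,1]$, because $-\ln(1-q)\le q(1+q)$ for $q\le1/2$. Therefore
$$\mathbb EH_v\ge\mathbb EH_{v-1}-\kappa\sum_{u\in F_a,\,u>v}\mathbb E|\Delta_{vu}|-\mathbb E\big(q_v\mathbf 1[q_v>\xi]\big).$$

Sum over $v$, and then over $a$ with weights $w_a$. This gives
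$$\mathbb E\operatorname{cov}(T)\le\sum_aw_a\big(1-e^{-\kappa\mathbb E|T\cap F_a|}\big)+\kappa\sum_u\sum_{v<u}w(u\cap v)\,\mathbb E|\Delta_{vu}|+\beta,$$
where $\beta:=\sum_vw(v)\,\mathbb E(q_v\mathbf 1[q_v>\xi])$. By concavity and $w(X)\le1$, the first term is at most $1-e^{-\kappa m}$. For fixed $u$ the $\Delta_{vu}$ are martingale differences, so $\sum_v\mathbb E\Delta_{vu}^2=\operatorname{Var}t_u\le1/4$. By Cauchy–Schwarz, the second term is at most $\kappa\omega/2\le\omega$.

It remains to bound $\beta$. Since $T$ is $p$-spread, the entropy of $(t_1,\dots,t_j)$, in nats, is at least $\ln(1/p)\sum_{v\le j}\mathbb Eq_v$. By the chain rule it is at most $\sum_{v\le j}\mathbb E\big(q_v\ln(e/q_v)\big)$. Hence
$$\sum_{v\le j}\mathbb E\Big(q_v\ln\frac{q_v}{ep}\Big)\le0\qquad\text{for every }j.$$
The weights $w(v)$ are nonincreasing, so summation by parts shows that the full sum stays nonpositive when term $v$ is multiplied by $w(v)$. Adding $m\ln L$, we obtain
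$$\sum_vw(v)\,\mathbb E\Big(q_v\ln\frac{Lq_v}{ep}\Big)\le m\ln L .$$
The function $q\ln(Lq/(ep))$ is always at least $-p/L$, and it is at least $q\ln(\xi/(ep))$ for $q>\xi$. Thus $\beta\ln(\xi/(ep))\le m\ln L+pD/L$. □

### 3.2 Constructing the Instance

Pass to a subsystem attaining the hereditary gap, and scale the costs so that $\tau^*=1$ and $\tau=\gamma$. Let $x$ be an optimal fractional cover and put $\lambda_a:=x(F_a)\ge1$.

**Lemma 10**
*For each $Z\subseteq F$ there is a vector $y^Z\ge0$, supported on elements that are missed by $Z$ and have $\lambda_a\le2$, such that*
$$y^Z(u)\le c_u\quad\text{for all }u\in F,\qquad 1-2c(Z)/\gamma\le y^Z(X)\le1 .$$

*Proof.* If $Z$ is a cover, take $y^Z=0$. Otherwise, covering the elements missed by $Z$ costs at least $\gamma-c(Z)$. Covering them fractionally thus costs at least $1-c(Z)/\gamma$. LP duality gives $y\ge0$ on these elements with $y(u)\le c_u$ for all $u$ and $y(X)\ge1-c(Z)/\gamma$.

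Now $\sum_ay_a\lambda_a=\sum_ux_uy(u)\le1$. Hence $y(X)\le1$ and $\sum_ay_a(\lambda_a-1)\le c(Z)/\gamma$. Discarding the elements with $\lambda_a>2$ therefore loses at most $c(Z)/\gamma$. □

**Theorem 11 (Large gap forces the ratio $1-1/e$)**
*Every system of sufficiently large hereditary gap $\gamma$ has a subsystem, weights and a budget such that $\mathrm{LP}>0$ and*
$$w_{\max}\le\varepsilon\,\mathrm{LP},\qquad\mathrm{OPT}\le(1-1/e+\varepsilon)\mathrm{LP},\qquad\text{where }\varepsilon=O\Big(\frac{\log\log\gamma}{\log\gamma}\Big).$$

*Proof.* For an integer $n$ put
$$L:=n^2,\qquad p:=n^{-n},\qquad s:=L/p,\qquad k:=20s^3n^2 .$$
Choose the largest $n$ with $ksn\le\gamma$. Then $n=\Theta(\log\gamma/\log\log\gamma)$.

*The weights.* Call $u$ *big* if $x_u>1/(2ks)$. The big sets cost at most $2ks$ in total. Let $F'$ contain each other set independently with probability $ksx_u$. Let $P$ contain each member of $F'$ independently with probability $1/k$. Let $Z$ consist of the big sets and $F'\setminus P$. Then $\mathbb Ec(F')\le ks$ and $\mathbb Ec(Z)\le3ks$. We average over $P$ and define
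$$w:=\mathbb E[\,y^Z\mid F'\,].$$
Clearly $w(X)\le1$. For $u\in F'$ we have $y^Z(u)=0$ unless $u\in P$. Hence distinct sets $u,v\in F'$ satisfy
$$w(u)\le\min\{1,c_u\}/k,\qquad w(u\cap v)\le c_u/k^2 .\tag{4}$$

Conditioned on $Z$, the sets outside $Z$ belong to $P$ independently, with probabilities
$$\frac{sx_u}{1-(k-1)sx_u}\in[sx_u,2sx_u].$$
If $y^Z_a>0$, then $F_a\cap Z=\emptyset$ and $1\le\lambda_a\le2$. So, conditioned on $Z$, the number $N_a:=|F_a\cap F'|$ is a sum of independent indicators with mean in $[s,4s]$. As $N_a$ depends only on $F'$, we may replace $w$ by $y^Z$ in the following expectations, and obtain
$$\mathbb E\sum_aw_aN_a\le4s,\qquad\mathbb E\sum_aw_aN_a^2\le20s^2 .$$
Let $D$ and $\omega$ be the quantities of Lemma 9 for the family $F'$. Then $\mathbb ED\le4s$. By (4) and Cauchy–Schwarz,
$$\omega\le\frac1k\sum_{u\in F'}\Big(c_u\sum_{v\in F'}w(u\cap v)\Big)^{1/2}\le\frac1k\Big(c(F')\sum_aw_aN_a^2\Big)^{1/2}.$$
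Another application of Cauchy–Schwarz gives $\mathbb E\omega\le\sqrt{20s^3/k}=1/n$.

*The instance.* Using fresh coins, let $U$ contain each member of $F'$ with probability $p$. Our instance has family $U$, weights $w$ and budget $B:=c(U)/L$.

Giving every set of $U$ the value $1/L$ is feasible for the LP. Conditioned on $Z$, for $y_a^Z>0$ the number $|F_a\cap U|$ has mean at least $L$ and variance at most $4L$. So $\min\{1,|F_a\cap U|/L\}$ has conditional expectation at least $1-2/n$. By Lemma 10,
$$\mathbb E\,\mathrm{LP}\ge(1-2/n)\,\mathbb Ey^Z(X)\ge(1-2/n)(1-6ks/\gamma)\ge1-8/n .$$

Let $T\subseteq U$ be an optimal selection. Conditioned on $F'$, the weights are fixed and $T$ is $p$-spread. By (4), its parameter $m$ is at most $\mathbb E[B\mid F']/k=c(F')/(ks)$, whence $\mathbb Em\le1$. Apply Lemma 9 with $\xi=1/n$ and average over $F'$, using concavity in $m$:
$$\mathbb E\,\mathrm{OPT}\le1-e^{-1-1/n}+\frac1n+\frac{2\ln n+4}{(n-1)\ln n-1}=1-\frac1e+O\Big(\frac1n\Big).$$

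Thus some outcome satisfies $\mathrm{LP}-\mathrm{OPT}\ge1/e-O(1/n)$. For this outcome $1/4\le\mathrm{LP}\le1$, so $\mathrm{OPT}\le(1-1/e+O(1/n))\mathrm{LP}$. Finally, (4) gives $w_{\max}\le1/k\le4\,\mathrm{LP}/k$. □

Theorems 6, 7 and 11 together give the characterization.

**Corollary 12 (When the LP beats $1-1/e$)**
*For a class of systems closed under taking subsystems, the following are equivalent.*

*(i) The set cover LP has bounded integrality gap on the class.*

*(ii) There is $\delta>0$ such that every instance on the class with $w_{\max}\le\delta\,\mathrm{LP}$ satisfies $\mathrm{OPT}\ge(1-1/e+\delta)\mathrm{LP}$.*

*If they hold, all instances on the class can be approximated in deterministic polynomial time with a constant performance larger than $1-1/e$.* □

For unit costs, scaling a fractional cover shows that (i) is the existence of linear $\varepsilon$-nets: for every probability measure on $F$, some $O(1/\varepsilon)$ sets cover all elements $a$ for which $F_a$ has measure at least $\varepsilon$.

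The packing hypothesis of [BCM26, Theorem 3.2] implies (ii) by that theorem, and hence implies (i). So Theorem 7 beats $1-1/e$ on every class to which that theorem applies. Section 4.2 shows that it applies to more.

## 4 Maximum Graph Coverage

In the graph coverage problem GC of [KM⁺02], the elements are the nodes of a host graph and the sets are connected subgraphs. We take the node weights to be nonnegative.

### 4.1 Path-GC on Minor-Closed Classes

By *path-GC* we mean the case in which each set is the node set of a path. Unlike [KM⁺02], we do not require the paths to be induced. The *$t$-chain* is obtained from a path $v_0,\dots,v_t$ by adding, for $i=1,\dots,t$, a node $a_i$ adjacent to $v_{i-1}$ and $v_i$. We show that chains are the only obstruction to beating $1-1/e$.

**Theorem 13 ([HJ⁺22])**
*For every $r$ there is $k$ such that each graph with no $2\times r$ grid minor has a node coloring with $k$ colors in which every 2-connected subgraph contains some color exactly once.* □

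**Lemma 14**
*For every $t$ there is $f$ such that each graph with no $t$-chain minor has a spanning forest containing all but at most $f$ edges of any path.*

*Proof.* The $t$-chain is a minor of the $2\times(2t+1)$ grid: contract the odd rungs, and then contract one node of each even rung into the preceding rung. So Theorem 13 applies. We prove a bound $f_k$ by induction on the number $k$ of colors, starting with $f_0=0$ for the empty graph.

Call a block *large* if it has at least three nodes. From each large block $K$ remove a node $v_K$ whose color is unique in $K$, and take the forest given by induction for $K-v_K$. These forests and the bridges form a forest, since every cycle lies in one block.

A path between two nodes of a block stays in that block. Hence any path traverses blocks one after another and meets each in a subpath. If the subpath in a large block has an edge, its two ends lie on a cycle of the block. This cycle contracts to a triangle in which the two ends remain distinct. A path with edges in $t$ large blocks would therefore give a $t$-chain minor.

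Within a large block $K$, the path consists of at most two edges at $v_K$ and at most two paths of $K-v_K$. Thus $f_k:=2t(1+f_{k-1})$ suffices. □

**Theorem 15 (Dichotomy for path-GC)**
*Let $\Gamma$ be a minor-closed class of graphs. If some chain is not in $\Gamma$, then path-GC on $\Gamma$ with general costs has a polynomial time algorithm with constant performance larger than $1-1/e$. Otherwise, any such performance is NP-hard to achieve, even for unit costs.*

*Proof.* In the first case, root the forest of Lemma 14. Each covering set is a union of at most $\ell:=2(f+1)$ ancestor–descendant paths. Give each piece the cost of its set. A fractional cover of any subsystem then yields a fractional cover by pieces of at most $\ell$ times the cost. The incidence matrix of nodes and pieces is a network matrix, hence totally unimodular, so there is an integral cover by pieces that is no more expensive. Replacing the pieces by their sets shows $\gamma\le\ell$, and Theorem 7 applies. (Given Lemma 14, one could also conclude by [BCM26].)

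In the second case, take a unit cost maximum coverage instance with elements $a_1,\dots,a_t$. Use the $t$-chain as host and give the nodes $v_i$ weight zero. Represent each set by the path from $v_0$ to $v_t$ that visits exactly its elements among the $a_i$. All objective values are preserved, so the claim follows from [Fei98]. □

### 4.2 Neighborhoods and Multicuts

**Corollary 16 (Budgeted domination and multicut)**
*With general costs and nonnegative weights, each of the following problems has a deterministic polynomial time algorithm with constant performance larger than $1-1/e$.*

*(a) GC in which the sets are the closed neighborhoods of a $d$-degenerate host graph, for fixed $d\ge1$.*

*(b) Deleting edges of a tree, within a budget, so as to separate a maximum weight of given node pairs.*

*Proof.* By Theorem 7 it suffices to bound $\gamma$.

For (a), orient the host with out-degrees at most $d$, and let $x$ be an optimal fractional cover of a subsystem. Select all sets with $x_u\ge1/(2d+2)$, at cost at most $(2d+2)\tau^*$. An element that is still uncovered receives less than $1/2$ from the sets centered at itself and at its out-neighbors. So $2x$ fractionally covers these elements even after each set is cut down to the at most $d$ out-neighbors of its center. By [Chv79] they can be covered at cost $2d\tau^*$. Hence $\gamma\le4d+2$; see [BU17] for a similar argument with unit costs.

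For (b), the elements are the pairs and the sets are the edges. Deleting a set corresponds to contracting its edge, so every subsystem is again a multicut problem on a tree. Its integrality gap is at most 2 [GVY97]. □

Both problems have unbounded frequency. Both also contain the subsystem whose sets are the nodes of $K_n$ and whose elements are its edges: use the subdivision of $K_n$ in (a) and a star in (b). In this subsystem any two sets intersect, while the vector with all entries $1/2$ is a fractional packing. Thus neither the frequency hypothesis of [AS04] nor the packing hypothesis of [BCM26] holds.

## 5 Conclusion and Open Problems

For classes closed under taking subsystems, a bounded set cover gap is both necessary and sufficient for the coverage LP to beat $1-1/e$. Table 1 collects the bounds.

| restriction | achievable performance | limit |
|---|---|---|
| hereditary gap at most $\gamma$ | $1-1/e+e^{-O(\gamma)}$ [*Theorem 7*] | $\mathrm{OPT}/\mathrm{LP}\le1-1/e+e^{-\Omega(\gamma)}$ on some systems [*Theorem 8*] |
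| class with unbounded gap | $1-1/e$ [KMN99] | $\mathrm{OPT}/\mathrm{LP}\le1-1/e+o(1)$ on some instances of every such class [*Theorem 11*] |
| path-GC, minor-closed class missing a chain | a constant above $1-1/e$ [*Theorem 15*] | |
| path-GC, minor-closed class with all chains | $1-1/e$ [KMN99] | NP-hard to improve [*Theorem 15*] |

Table 1: Bounds for budgeted maximum coverage under restrictions on the system.

Two questions remain open. The first is the correct order of $\varepsilon$ in Theorem 11. Systems of frequency $f$ can have gap close to $f$ and advantage $\Omega(1/f)$ [AS04], so the answer lies between $1/\gamma$ and $\log\log\gamma/\log\gamma$. The second is the best performance for specific classes, such as path-GC on trees, since the constants in our general argument are very small.

## References

[AS04] A. A. Ageev and M. I. Sviridenko · *Pipage rounding: a new method of constructing algorithms with proven performance guarantee* · Journal of Combinatorial Optimization **8** (2004), 307–328.

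[BCM26] S. Bhore, T. M. Chan, and P. Manurangsi · *Approximation algorithms for geometric maximum coverage* · arXiv:2607.29160, 2026.

[BRS11] B. Barak, P. Raghavendra, and D. Steurer · *Rounding semidefinite programming hierarchies via global correlation* · Proceedings of FOCS, 2011.

[BU17] N. Bansal and S. W. Umboh · *Tight approximation bounds for dominating set on graphs of bounded arboricity* · Information Processing Letters **122** (2017), 21–24.

[CDRS18] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase · *Approximation schemes for geometric coverage problems* · Proceedings of ESA, 2018.

[Chv79] V. Chvátal · *A greedy heuristic for the set-covering problem* · Mathematics of Operations Research **4** (1979), 233–235.

[DKW10] B. Doerr, M. Künnemann, and M. Wahlström · *Randomized rounding for routing and covering problems: experiments and improvements* · Proceedings of SEA, 2010.

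[Fei98] U. Feige · *A threshold of ln n for approximating set cover* · Journal of the ACM **45** (1998), 634–652.

[GVY97] N. Garg, V. V. Vazirani, and M. Yannakakis · *Primal-dual approximation algorithms for integral flow and multicut in trees* · Algorithmica **18** (1997), 3–20.

[HJ⁺22] T. Huynh, G. Joret, P. Micek, M. T. Seweryn, and P. Wollan · *Excluding a ladder* · Combinatorica **42** (2022), 405–432.

[HS26] I. Hoshen and W. Samotij · *Optimal lower bounds for epsilon-nets for lines in the plane* · arXiv:2608.11457, 2026.

[KM⁺02] S. O. Krumke, M. V. Marathe, D. Poensgen, S. S. Ravi, and H.-C. Wirth · *Budgeted maximum graph coverage* · ZIB-Report 02-24, 2002.

[KMN99] S. Khuller, A. Moss, and J. Naor · *The budgeted maximum coverage problem* · Information Processing Letters **70** (1999), 39–45.

[Pál26] D. Pálvölgyi · *Note on polychromatic coloring of hereditary hypergraph families III* · arXiv:2611.28664, 2026.

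[ST15] D. Saxton and A. Thomason · *Hypergraph containers* · Inventiones Mathematicae **201** (2015), 925–992.
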